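# Root-$n$ estimation in function-on-function regression without a finite envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine when a finite-rank coefficient in functional linear regression can be estimated at the root-$n$ rate in prediction norm, with no knowledge of its range and no restriction on its envelope. With a scalar or vector response, every estimator fails to be root-$n$ consistent at almost every coefficient, in the sense of prevalence. With a functional response, a single estimator that needs no tuning is root-$n$ consistent and asymptotically normal at almost every coefficient, whatever the predictor covariance. Its limit is that of an oracle who knows the predictor directions. The rate is governed by the roughness of the signal relative to the error, and we give matching minimax bounds in terms of this roughness for every predictor covariance. We also show that functional envelope-based partial least squares has the oracle limit under a source condition. In that case BIC selects the rank of the coefficient, even when the envelope is infinite-dimensional. Finally, we construct confidence intervals and obtain sharp rates for random coefficients of infinite rank.

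## 1. Introduction

Regression on a functional predictor is an ill-posed problem. The covariance operator of the predictor has no bounded inverse, so estimators must be regularized and usually converge more slowly than $n^{-1/2}$. Observing a whole curve as the response is not generally thought to help. The minimax rates for functional responses in [8], [15] and [17] are those of a scalar response. Parametric rates have instead come from structure that makes the predictor effectively finite-dimensional, such as a finite-dimensional envelope [20] or a factor model [19].

Wu, Antonelli and Su [23] proposed a weaker structure: the coefficient operator $B$ has finite rank, while its predictor envelope may be infinite-dimensional. Their functional envelope-based partial least squares (FEPLS) estimator projects the data onto finite bases and then maximizes the envelope likelihood of [7]. They prove root-$n$ consistency and build confidence intervals when the ranges of $B$ and $B^*$ lie in the spans of the chosen bases. Without that condition they obtain consistency with no rate. This leaves open whether finite rank itself permits root-$n$ inference.

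We show that it does for almost every $B$ if the response is functional, and for almost no $B$ otherwise. If the signal curves are at least as rough as the error curves, then some linear functionals of the response reproduce the relevant indices of the predictor with very little noise. These functionals depend on the unknown error covariance, but a likelihood fit on a response basis of size proportional to $n$ finds them. The ill-posed part of the problem then becomes nearly noiseless. The lower bounds cited above do not see this effect, because their least favorable signals lie in the Cameron–Martin space of the error.

That singularity of Gaussian measures can make a problem easier is known from near-perfect functional classification ([10], [2]). Our main estimator is a version of reduced-rank regression [1], and canonical variates were used for functional regression in [13]. The closest finite-dimensional result is that of Ma and Li [18], whose bound for canonical subspaces has a leading term that vanishes as the canonical correlations approach one. Their bound also has a remainder that is of constant order for the basis sizes needed here. We use a one-sided perturbation argument, in the spirit of [5], that leaves no such remainder. Gains from rank reduction in the opposite regime, where the noise is more diffuse than the signal, are studied in [4]. Prevalence was used in [12] to show that nonparametric minimax rates are typical; here it shows that they are exceptional.

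## 2. Review of multivariate envelopes and reduced-rank regression

Consider centered data with $m_x$ predictors and $m_y$ responses. Let $S_X$ be the sample covariance of the predictors, and let $S_{X|Y}$ be their residual covariance after regression on the responses.

### 2.1. Envelope-based PLS

The predictor envelope is the smallest reducing subspace of the predictor covariance that contains the row space of the coefficient. For a given dimension $u$, its likelihood estimator [7] minimizes

$$L_u(G)=\log|G^TS_{X|Y}G|+\log|G^TS_X^{-1}G| \tag{1}$$

over $G\in\mathbb R^{m_x\times u}$ with $G^TG=I_u$. We set $L_0=0$. Each additional dimension adds $m_y$ parameters, so BIC chooses $u$ to minimize

$$n\min_G L_u(G)+u\,m_y\log n. \tag{2}$$

### 2.2. Reduced-rank regression

The objective (1) splits as

$$L_u(G)=\log\frac{|G^TS_{X|Y}G|}{|G^TS_XG|}+J(G),\qquad J(G)=\log|G^TS_XG|+\log|G^TS_X^{-1}G|\ge0. \tag{3}$$

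The first term is minimized by the leading $u$ canonical directions, which give the likelihood estimator of a rank-$u$ coefficient [1]. The term $J$ penalizes subspaces that do not reduce $S_X$.

## 3. Notations and definitions

Let $\mathcal H_X$ and $\mathcal H_Y$ be separable Hilbert spaces. The space $\mathcal H_X$ is infinite-dimensional and may be a product space carrying several predictor curves. Unless stated otherwise, $\mathcal H_Y$ is infinite-dimensional too. We observe $n$ independent copies of

$$Y=BX+\epsilon, \tag{4}$$

where $B$ is bounded, and $X$ and $\epsilon$ are independent centered Gaussian elements with covariance operators $\Sigma$ and $\Sigma_\epsilon$. We take $\Sigma$ to be injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $e_j$. Put $d(t)=\#\{j:\lambda_j>t\}$. Since $\Sigma$ has finite trace, $d(t)=o(1/t)$ as $t\to0$.

Fix an orthonormal basis $c_1,c_2,\ldots$ of $\mathcal H_Y$. Let $\Sigma_{\epsilon,m}$ be the covariance matrix of the first $m$ coordinates of $\epsilon$, assumed nonsingular for each $m$. The Cameron–Martin space of the error is $\operatorname{ran}\Sigma_\epsilon^{1/2}$.

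We write $(a\otimes\gamma)f=\langle\gamma,f\rangle a$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The Euclidean norm of a vector is $|\cdot|$. Positive constants $c,C$ do not depend on $n$.

**Definition 1.** The **prediction error** of an estimator is $\mathrm{PE}(\hat B)=\|(\hat B-B)\Sigma^{1/2}\|_2^2$, the mean of $\|(\hat B-B)X_0\|^2$ over a new predictor $X_0$. The estimator is **root-$n$ consistent** if $n\,\mathrm{PE}(\hat B)=O_P(1)$.

**Definition 2** ([6], [14]). A Borel property holds for **almost every** point of a separable Hilbert space if there is a random element $\zeta$ such that, for every fixed $x$, the point $x+\zeta$ has the property almost surely.

This notion is called prevalence. In finite dimensions it is Lebesgue almost everywhere.

## 4. Finite-rank functional linear model

### 4.1. The model and its information profile

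**Assumption 1** (Finite rank). The operator $B$ has rank $r$, with $1\le r<\infty$.

We can then write $B=A\Gamma^*=\sum_{k\le r}a_k\otimes\gamma_k$, where $A:\mathbb R^r\to\mathcal H_Y$ and $\Gamma:\mathbb R^r\to\mathcal H_X$ are normalized by $\Gamma^*\Sigma\Gamma=I_r$. Let $A_m$ be the $m\times r$ matrix with entries $\langle a_k,c_l\rangle$.

**Definition 3.** The **information profile** is $\rho(m)=\lambda_{\min}(A_m^T\Sigma_{\epsilon,m}^{-1}A_m)$.

Thus $\rho(m)/(1+\rho(m))$ is the $r$th squared canonical correlation between $X$ and the first $m$ coordinates of $Y$.

**Assumption 2** (Signal as rough as the error). $\liminf_{m\to\infty}\rho(m)/m>0$.

For example, let $r=1$ and let the $c_l$ be eigenfunctions of $\Sigma_\epsilon$ with eigenvalues of order $l^{-p}$. If $\langle a_1,c_l\rangle^2\asymp l^{-q}$ with $q<p+1$, then $\rho(m)\asymp m^{p-q+1}$, and Assumption 2 says $q\le p$.

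### 4.2. Estimation

Define $\mathbf X:\mathcal H_X\to\mathbb R^n$ by $\mathbf Xf=(\langle X_i,f\rangle)_{i\le n}$. Define $\mathbf Y$ and $\mathbf E$ in the same way from the responses and errors, so that $\mathbf Y=\mathbf XB^*+\mathbf E$. Let $S=\mathbf X^*\mathbf X/n$.

The first step chooses coordinates. For the predictor, keep the eigenfunctions of $S$ whose eigenvalues exceed $\tau$. Let $m_x$ be their number and $P$ the projection of $\mathbb R^n$ onto the span of their score vectors. For the response, keep the first $m_y$ coordinates, collected in an $n\times m_y$ matrix $\tilde{\mathbf Y}$. Unless stated otherwise,

$$\tau=1/n,\qquad m_y=\lfloor n/16\rfloor .$$

The second step chooses components, described by a projection $\Pi$ with $\operatorname{ran}\Pi\subseteq\operatorname{ran}P$, and regresses the whole response curve on them:

$$\hat B^*=\mathbf X^{+}\Pi\,\mathbf Y. \tag{5}$$

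Here $\mathbf X^+$ is the Moore–Penrose inverse. We consider two choices of $\Pi$.

The **canonical estimator** $\hat B_{\rm can}$ keeps the canonical variates whose squared sample correlation exceeds $1/2$. Equivalently, let

$$W=\tilde{\mathbf Y}^T(I-P)\tilde{\mathbf Y},\qquad T=P\tilde{\mathbf Y}W^{-1}\tilde{\mathbf Y}^TP,$$

and let $\Pi$ project onto the eigenvectors of $T$ with eigenvalue above $1$. If $W$ is singular, set $\Pi=0$.

The **FEPLS estimator** $\hat B_{\rm env}$ uses the components given by a global minimizer of (1), with $u$ chosen by (2). This is the procedure of [23] on the bases above, except that the final regression does not truncate the response.

### 4.3. Theoretical properties of the canonical estimator

Let $\mathbb G=\sum_{k\le r}\epsilon_k'\otimes\gamma_k$, where the $\epsilon'_k$ are independent $N(0,\Sigma_\epsilon)$ elements. This is the limit law of the oracle that knows $\Gamma$ and regresses $Y$ on $\Gamma^*X$.

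**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) The canonical estimator keeps exactly $r$ components with probability tending to one.*

*(ii) In Hilbert–Schmidt norm, $\sqrt n(\hat B_{\rm can}-B)\Sigma^{1/2}\overset{d}{\to}\mathbb G\Sigma^{1/2}$. In particular,*

$$n\,\mathrm{PE}(\hat B_{\rm can})\overset d\to\sum_{k\le r}\|\epsilon_k'\|^2 .$$

*(iii) If also $\operatorname{ran}B^*\subseteq\operatorname{ran}\Sigma^{1/2}$ and $\liminf\rho(m)/m^2>0$, then $\sqrt n(\hat B_{\rm can}-B)\overset d\to\mathbb G$ in Hilbert–Schmidt norm.*

Parts (i) and (ii) place no condition on the eigenvalues of $\Sigma$, the smoothness of the $\gamma_k$, or the envelope. The next theorem shows that Assumption 2 is the typical case and that a functional response is essential. In it, we parametrize $B=\sum_{k\le r}a_k\otimes\gamma_k$ by points of $\mathcal H_Y^r\times\mathcal H_X^r$, without normalization.

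**Theorem 2.** *Fix $\Sigma$, $\Sigma_\epsilon$ and $r$.*

*(i) If $\dim\mathcal H_Y=\infty$, then almost every $B$ has rank $r$ and $\rho(m)/m\to\infty$. Hence Theorem 1(i)–(ii) hold for almost every $B$.*

*(ii) If $\dim\mathcal H_Y<\infty$, then every estimator fails to be root-$n$ consistent at almost every $B$. For any $\mathcal H_Y$, the same is true of every estimator for which $\hat B^*c_1$ depends on the responses only through the $\langle Y_i,c_1\rangle$.*

*(iii) For any $\mathcal H_Y$, fix $a_1,\ldots,a_r$ whose span contains a nonzero element of the Cameron–Martin space. Then every estimator fails to be root-$n$ consistent at almost every $(\gamma_1,\ldots,\gamma_r)$.*

The second statement in (ii) covers principal component regression and ridge regression, with tuning parameters that do not depend on the responses.

Between the extremes of Theorem 2 there is a continuum of rates. Let $\varrho:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded, with $\varrho(2m)\le C\varrho(m)$. Fix $\Sigma$, $r$ and $M\ge1+\sum_{j\le r}\lambda_j^{-1}$. Let $\mathcal P(\varrho)$ consist of the pairs $(B,\Sigma_\epsilon)$ satisfying Assumption 1 and

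$$\|\Gamma\|_2^2\le M,\qquad\|A\|_2\le1,\qquad\operatorname{tr}\Sigma_\epsilon\le1,\qquad\rho(m)\ge\varrho(m)\ \text{ for all }m\ge r.$$

Define

$$\psi_n=\frac1n+\min_{k\ge0}\Big\{\lambda_{k+1}+\frac{k}{n\varrho(n)}\Big\}. \tag{6}$$

**Theorem 3.** *The minimax rate over $\mathcal P(\varrho)$ is $\psi_n$, in the following sense.*

*(i) If $k$ attains the minimum in (6) and $\tau=\max(1/n,3\lambda_{k+1})$, then $\mathrm{PE}(\hat B_{\rm can})=O_P(\psi_n)$ uniformly over $\mathcal P(\varrho)$.*

*(ii) For some $c>0$ and all large $n$,*

$$\inf_{\hat B}\sup_{\mathcal P(\varrho)}\Pr\{\mathrm{PE}(\hat B)\ge c\psi_n\}\ge1/4 .$$

*(iii) We have $\psi_n=O(1/n)$ if and only if $d(1/n)=O(\varrho(n))$, and then $\tau=1/n$ attains the rate. This holds for every $\Sigma$ if and only if $\liminf\varrho(m)/m>0$.*

For the ill-posed part of the problem, a functional response therefore multiplies the sample size by $\varrho(n)$. The whole curve carries infinite information when $\Sigma_\epsilon$ is known, but in the worst case only its first $n$ coordinates can be used. If $\lambda_j\asymp j^{-a}$ and $\varrho(m)=m^\kappa$, then

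$$\psi_n\asymp n^{-1}+n^{-(1+\kappa)a/(a+1)} .$$

Every $\kappa>0$ improves the scalar-response rate $n^{-a/(a+1)}$, and the rate is parametric exactly when $\kappa\ge1/a$. Part (iii) shows that Assumption 2 is sharp if nothing is assumed about $\Sigma$.

### 4.4. Theoretical properties of FEPLS estimators

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\operatorname{ran}B^*\subseteq\operatorname{ran}\Sigma^{1/2}$. Then BIC selects $u=r$ with probability tending to one, and $\hat B_{\rm env}$ is root-$n$ consistent. If $\rho(m)/m\to\infty$, then Theorem 1(ii) also holds for $\hat B_{\rm env}$.*

The envelope may be all of $\mathcal H_X$, so that every finite-dimensional envelope model is misspecified. FEPLS still succeeds because the first term of (3) diverges while $J$ stays bounded near the true directions. A small selected dimension is thus not, by itself, evidence of a small envelope.

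Algorithmic PLS behaves differently. For $r=1$ its first weight converges to the direction of $\Sigma\gamma_1$, so one component is inconsistent unless $\gamma_1$ is an eigenfunction of $\Sigma$.

### 4.5. Confidence and prediction intervals

Let $(X_0,Y_0)$ be a new observation, and let $h\in\mathcal H_Y$ satisfy $\sigma_h^2=\langle h,\Sigma_\epsilon h\rangle>0$. Put

$$\hat\sigma_h^2=n^{-1}|(I-\Pi)\mathbf Yh|^2,\qquad \ell_0=|\Pi(\mathbf X^+)^*X_0|^2 .$$

These are the residual variance and the leverage of $X_0$ in the regression on the selected components.

**Proposition 1.** *For $\hat B_{\rm can}$ under Assumptions 1 and 2, and for $\hat B_{\rm env}$ under all the conditions of Theorem 4,*

$$\frac{\langle(\hat B-B)X_0,h\rangle}{\hat\sigma_h\sqrt{\ell_0}}\overset d\to N(0,1).$$

An asymptotic 95% confidence interval for $\langle BX_0,h\rangle$ is $\langle\hat BX_0,h\rangle\pm1.96\,\hat\sigma_h\sqrt{\ell_0}$. Replacing $\ell_0$ by $1+\ell_0$ gives a prediction interval for $\langle Y_0,h\rangle$. No bias correction or adjustment for selection is needed. When $\mathcal H_Y$ is a reproducing kernel space, $h$ can be evaluation at a point.

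## 5. More general models

### 5.1. Coefficients of infinite rank

The canonical estimator also adapts to infinite rank. Let $\gamma_1,\gamma_2,\ldots$ be arbitrary, with $0<\sum_i\|\gamma_i\|^2<\infty$. Let

$$B=\sum_{i\ge1}a_i\otimes\gamma_i,$$

where the $a_i$ are drawn independently from the error law before the data are generated. Put $\Omega=\sum_i\gamma_i\otimes\gamma_i$, let $s_i^2$ be the eigenvalues of $\Sigma^{1/2}\Omega\Sigma^{1/2}$, and set $\chi_n=\sum_i\min(s_i^2,1/n)$. Probabilities in the next theorem include the draw of the $a_i$.

**Theorem 5.** *We have $\mathrm{PE}(\hat B_{\rm can})=O_P(\chi_n)$. Conversely, there is $c>0$ such that every estimator, even one that knows $\Sigma$, $\Sigma_\epsilon$ and all the $\gamma_i$, satisfies $\liminf_n\Pr\{\mathrm{PE}(\hat B)\ge c\chi_n\}\ge1/12$.*

For instance, geometrically decaying $s_i$ give the rate $(\log n)/n$, however rough the $\gamma_i$ are. The proof treats the response as an exchangeable family of scalar regressions, as in empirical Bayes analysis of vector observations [11].

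### 5.2. Non-Gaussian data

**Proposition 2.** *Suppose $X$ and $\epsilon$ are independent and centered, and that each of their linear functionals has sub-Gaussian norm at most $K_0$ times its standard deviation. Take $m_y=\lfloor c_0n\rfloor$, with $c_0>0$ small enough in terms of $K_0$. If Assumption 1 holds and $\rho(m)/m\to\infty$, then Theorem 1(i)–(ii) hold. In particular, they hold for almost every $B$.*

## 6. Discussion

Finite rank permits root-$n$ inference in functional regression when the response carries enough information relative to its error, and Theorem 3 says how much is enough. This supports the use of the envelope likelihood in [23] beyond the setting of known finite ranges. It also suggests a different practice for the first step. The response basis should be large, since smoothing the response removes the coordinates that carry the gain.

Prevalence is a mathematical notion of typicality, and it makes no claim about a given application. Smooth signals in rough noise fall under Theorem 2(iii), and measurement error on a fixed grid limits the information profile. Estimating $\rho(m)$ from sample canonical correlations could indicate which regime applies. Two questions remain open: a data-driven choice of $\tau$ when $\psi_n$ is slower than $1/n$, and the behavior of the estimators under heavy-tailed errors.

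## Appendix A. Proofs

Throughout, $\tau$ is deterministic with $1/n\le\tau\to0$. We write "w.h.p." for "with probability tending to one". Let $Q$ be the projection of $\mathcal H_X$ onto the orthogonal complement of the retained eigenfunctions. Then $(I-P)\mathbf X=\mathbf XQ$ and $\mathbf X^+P\mathbf X=I-Q$.

We use three standard facts.

- **(F1)** [16]. The sample covariance $\hat K$ of $n$ independent centered Gaussian elements with covariance $K$ satisfies $\mathbb E\|\hat K-K\|\le C\{(\|K\|\operatorname{tr}K/n)^{1/2}+\operatorname{tr}K/n\}$. The same holds for sub-Gaussian elements, with $C$ depending on $K_0$.
- **(F2)** [9]. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** (Anderson's inequality, [3].) For a centered Gaussian element $Z$, $\Pr(\|Z+x\|\le t)\le\Pr(\|Z\|\le t)$. The right side does not increase when the covariance of $Z$ increases.

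### A.1. Result 1 and its proof

**Result 1.** *On an event $\mathcal D_n$ that depends only on $\mathbf X$ and holds w.h.p.:*

*(i) $\Sigma\le2S+1/n$, $\;S\le\frac32\Sigma+\frac1{2n}$, and $m_x\le d(\tau/3)=o(n)$.*

*(ii) For $v\in\operatorname{ran}P$, $\;\|\mathbf X^+v\|^2\le|v|^2/(n\tau)$ and $\|\Sigma^{1/2}\mathbf X^+v\|^2\le3|v|^2/n$.*

*(iii) $\|S^{1/2}Q\|^2\le\tau$ and $\|\Sigma^{1/2}Q\|^2\le3\tau$.*

*Moreover, $\|Q\gamma\|=o_P(1)$ for every $\gamma\in\mathcal H_X$, and $\|Q\gamma\|^2=o_P(\tau)$ for every $\gamma\in\operatorname{ran}\Sigma^{1/2}$.*

*Proof.* Let $\Sigma_n=\Sigma+1/n$ and $\delta_n=\|\Sigma_n^{-1/2}(S-\Sigma)\Sigma_n^{-1/2}\|$. The covariance of $\Sigma_n^{-1/2}X$ has norm at most one. Its trace is $n\sum_j\lambda_j/(n\lambda_j+1)$, which is $o(n)$ by dominated convergence. Hence $\delta_n=o_P(1)$ by (F1).

Take $\mathcal D_n=\{\delta_n\le1/2\}$, which gives the two operator inequalities. By the second, the $j$th eigenvalue of $S$ can exceed $\tau$ only if $\lambda_j>\tau/3$. This proves (i).

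For $f=\mathbf X^+v$ we have $\tau\|f\|^2\le\langle f,Sf\rangle=|v|^2/n$. For $f\in\operatorname{ran}Q$ we have $\langle f,Sf\rangle\le\tau\|f\|^2$. Combined with $\Sigma\le2S+\tau$, these give (ii) and (iii).

Since $\|Q\Sigma^{1/2}\|^2\le3\tau$ and $\Sigma^{1/2}$ has dense range, $\|Q\gamma\|=o_P(1)$ for all $\gamma$. By the same two facts, it suffices to prove the last claim for $\gamma=\Sigma w$. In that case, on $\mathcal D_n$,

$$\|Q\Sigma w\|\le\|QSw\|+\|Q\Sigma_n^{1/2}\|\,\delta_n\|\Sigma_n^{1/2}w\|\le\tau\|w\|+C\sqrt\tau\,\delta_n=o_P(\sqrt\tau).\qquad\square$$

### A.2. Result 2 and its proof

Under Assumption 1, put $F=\mathbf X\Gamma$, an $n\times r$ standard Gaussian matrix, and

$$\nu=1/\rho(m_y)+\tau\|Q\Gamma\|_2^2 .$$

By Result 1,

$$\|(I-P)F\|_2^2\le n\tau\|Q\Gamma\|_2^2,\qquad F^TPF/n\overset p\to I_r. \tag{7}$$

Let $U$ be an orthonormal basis matrix for the columns of $PF$, and let $V$ complete it to an orthonormal basis of $\operatorname{ran}P$. Write $\Pi_0=UU^T$, $T_{11}=U^TTU$ and $T_{22}=V^TTV$.

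**Result 2.** *Suppose $\rho(m)\to\infty$. Then w.h.p. $T_{11}\ge I/(16\nu)$, $T_{22}\le I/4$, and the canonical projection $\Pi$ has rank $r$. Moreover,*

$$\|\Pi-\Pi_0\|^2=O_P(\nu\,m_x/n).$$

*These statements hold uniformly over $\mathcal P(\varrho)$.*

*Proof.* The matrix $T$ is unchanged when $\tilde{\mathbf Y}$ is multiplied on the right by an invertible matrix. We may therefore assume

$$\tilde{\mathbf Y}=F\tilde A^T+N,\qquad\tilde A=\Sigma_{\epsilon,m_y}^{-1/2}A_{m_y},$$

where $N$ is standard Gaussian and independent of $\mathbf X$.

Let $P'$ project onto $\operatorname{ran}P+\operatorname{ran}F$, which has dimension $o(n)$ on $\mathcal D_n$. Then $W\ge N^T(I-P')N$. Applying (F2) given $\mathbf X$, we have w.h.p.

$$W\ge(n/2)I,\qquad\|PN\|^2\le n/8,\qquad\|N\|^2\le2n. \tag{8}$$

Since $V^TF=0$, we have $V^T\tilde{\mathbf Y}=V^TN=:Z$. Thus $T_{22}=ZW^{-1}Z^T\le I/4$.

Next let $H=\tilde A(\tilde A^T\tilde A)^{-1}$, so that $\|H\|^2=1/\rho(m_y)$ and $\tilde{\mathbf Y}H=F+NH$. By (7) and (8), w.h.p. the smallest singular value of $U^T\tilde{\mathbf Y}H$ is at least $\sqrt n/2$, and

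$$\|H^TWH\|=\|(I-P)(F+NH)\|^2\le4n\nu .$$

The inequality $W^{-1}\ge H(H^TWH)^{-1}H^T$ now gives $T_{11}\ge I/(16\nu)$. By interlacing, $T$ has $r$ eigenvalues of size at least $1/(16\nu)$, and its other eigenvalues are at most $1/4$. Since $\nu\to0$, $\Pi$ has rank $r$.

Let $x=Ux_1+Vx_2$ be a unit eigenvector of $T$ with eigenvalue $t\ge1/(16\nu)$. Multiplying $Tx=tx$ by $V^T$ gives

$$(t-T_{22})x_2=ZW^{-1/2}y,\qquad y=W^{-1/2}\tilde{\mathbf Y}^TUx_1 .$$

Because $y=W^{-1/2}\tilde{\mathbf Y}^Tx-W^{-1/2}Z^Tx_2$, we have $|y|\le\sqrt t+1/2\le\frac32\sqrt t$. Let $R$ be an orthonormal basis matrix for the columns of $W^{-1/2}\tilde{\mathbf Y}^TU$, whose span contains $y$. Then

$$|x_2|\le2\,t^{-1/2}\|ZW^{-1/2}R\|\le8\sqrt\nu\,\|ZW^{-1/2}R\|. \tag{9}$$

Given $\mathbf X$, the pair $(W,R)$ is a function of $U^TN$ and $(I-P)N$, so it is independent of $Z$. On $\{W\ge(n/2)I\}$, the conditional mean of $\|ZW^{-1/2}R\|_2^2$ is therefore at most $2rm_x/n$. Finally, $\|\Pi-\Pi_0\|^2$ is at most the sum of $|x_2|^2$ over the $r$ leading eigenvectors, and Markov's inequality gives the claim.

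The model entered these bounds only through $\|\Gamma\|_2$ and $\rho(m_y)$, which gives uniformity. $\square$

### A.3. Result 3 and its proof

**Result 3.** *Under Assumption 1, let $\hat B$ be any estimator of the form (5), and put $\Delta=\hat B^*-B^*-n^{-1}\Gamma F^T\mathbf E$. Then*

$$\|\Sigma^{1/2}\Delta\|_2^2=O_P\big(\|\Pi-\Pi_0\|^2+\tau\|Q\Gamma\|_2^2\big)+o_P(1/n), \tag{10}$$

$$\|\Delta\|_2^2=O_P\big(\|\Pi-\Pi_0\|^2/\tau+\|Q\Gamma\|_2^2\big)+o_P(1/n). \tag{11}$$

*Uniformly over $\mathcal P(\varrho)$, $\;\mathrm{PE}(\hat B)=O_P(\|\Pi-\Pi_0\|^2+\tau)$.*

*Proof.* Since $\Pi_0=PF(F^TPF)^{-1}F^TP$ and $\mathbf X^+PF=(I-Q)\Gamma$,

$$\hat B^*-B^*=\mathbf X^+(\Pi-\Pi_0)\mathbf Y-Q\Gamma A^*+(I-Q)\Gamma(F^TPF)^{-1}F^TP\mathbf E .$$

We have $\mathbb E\|\mathbf Y\|_2^2=n(\|A\|_2^2+\operatorname{tr}\Sigma_\epsilon)$. Result 1(ii)–(iii) then bound the first two terms by the $O_P$ terms in (10) and (11).

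For any matrix $F'$ determined by $\mathbf X$, the conditional mean of $\|F'^T\mathbf E\|_2^2$ is $\|F'\|_2^2\operatorname{tr}\Sigma_\epsilon$. Taking $F'=PF$ shows that the third term is $O_P(n^{-1/2})$ uniformly, which proves the last claim. Taking $F'=(I-P)F$ gives $F^TP\mathbf E=F^T\mathbf E+o_P(\sqrt n)$. With (7) and $\|Q\Gamma\|_2=o_P(1)$, the third term equals $n^{-1}\Gamma F^T\mathbf E+o_P(n^{-1/2})$. $\square$

### A.4. Proof of Theorem 1

Part (i) is contained in Result 2.

Under Assumption 2, $\nu=O(1/n)$. Since $m_x=o_P(n)$, Result 2 gives $\|\Pi-\Pi_0\|^2=o_P(1/n)$. Also $\tau\|Q\Gamma\|_2^2=o_P(1/n)$ by Result 1. Hence (10) is $o_P(1/n)$. The adjoint of $n^{-1/2}\Gamma F^T\mathbf E$ is

$$n^{-1/2}\sum_{i\le n}\epsilon_i\otimes\Gamma\Gamma^*X_i ,$$

which converges to $\mathbb G$ by the central limit theorem in Hilbert space. The vectors $\Sigma^{1/2}\gamma_k$ are orthonormal, so (ii) follows.

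Under the conditions of (iii), Result 1 gives $\|Q\Gamma\|_2^2=o_P(1/n)$, so $\nu=O_P(n^{-2})$. Then $\|\Pi-\Pi_0\|^2=o_P(n^{-2})$, and (11) is $o_P(1/n)$. $\square$

### A.5. Result 4 and its proof

**Result 4.** *Let $a\ne0$ lie in the Cameron–Martin space. Let $B=B_0+a\otimes\xi$, where $\xi\sim N(0,\Omega)$, and where $\xi$, $B_0$ and $(X_i,\epsilon_i)_{i\le n}$ are independent. Let $s_i^2$ be the eigenvalues of $\Sigma^{1/2}\Omega\Sigma^{1/2}$, and let $g_i$ be independent standard normal variables. There is $c>0$ such that, for every estimator and every $t$,*

$$\Pr\{\mathrm{PE}(\hat B)\le t\}\le\Pr\Big\{c\sum_i\min(s_i^2,1/n)g_i^2\le t\Big\}+\Pr(\mathcal D_n^c).$$

*Proof.* Since $a$ is in the Cameron–Martin space, $\epsilon=\sigma za+\epsilon^\perp$ for some $\sigma>0$, where $z$ is standard normal and independent of $\epsilon^\perp$. Reveal $B_0$ and all the $\epsilon_i^\perp$. The data then reduce to the scalar regression $\langle\xi,X_i\rangle+\sigma z_i$.

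With $\hat\xi=(\hat B-B_0)^*a/\|a\|^2$, we have $\mathrm{PE}(\hat B)\ge\|a\|^2\|\Sigma^{1/2}(\hat\xi-\xi)\|^2$. The posterior of $\xi$ is Gaussian. On $\mathcal D_n$, by Result 1(i), its covariance satisfies

$$\Omega^{1/2}(I+n\sigma^{-2}\Omega^{1/2}S\Omega^{1/2})^{-1}\Omega^{1/2}\ge c\,\Omega^{1/2}(I+n\Omega^{1/2}\Sigma\Omega^{1/2})^{-1}\Omega^{1/2}.$$

After multiplication on both sides by $\Sigma^{1/2}$, the right side has eigenvalues $cs_i^2/(1+ns_i^2)\ge(c/2)\min(s_i^2,1/n)$. Now apply (F3) to the posterior. $\square$

### A.6. Proof of Theorem 2

Apply Gram–Schmidt in $L^2$ to the variables $\langle\epsilon,c_l\rangle$, obtaining independent standard normal variables $z_l$. With $\phi_l=\mathbb E(z_l\epsilon)$,

$$\epsilon=\sum_lz_l\phi_l,\qquad\sum_l\|\phi_l\|^2=\operatorname{tr}\Sigma_\epsilon,\qquad\langle\phi_l,c_k\rangle=0\ \text{ for }k<l. \tag{12}$$

The lower triangular matrix $\Phi_m=(\langle\phi_l,c_k\rangle)_{k,l\le m}$ satisfies $\Phi_m\Phi_m^T=\Sigma_{\epsilon,m}$.

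**(i)** Choose positive $w_l\uparrow\infty$ with $\sum_lw_l^2\|\phi_l\|^2<\infty$. Starting from any fixed parameter, add an independent $N(0,\Sigma)$ element to each $\gamma_k$. Add $\sum_lw_lg_{lk}\phi_l$ to each $a_k$, where the $g_{lk}$ are independent standard normal variables. The new $\gamma_k$ are almost surely linearly independent, so normalizing them changes the profile by at most a constant factor.

Row $l$ of $\Phi_m^{-1}A_m$ is $w_l$ times the sum of a fixed vector and $(g_{l1},\ldots,g_{lr})$. Keep the rows with $m/2<l\le m$ and divide each by $w_l$. Projecting off the column space of the fixed part leaves a standard Gaussian matrix with at least $m/2-r$ rows. By (F2) and the Borel–Cantelli lemma, almost surely for all large $m$,

$$\lambda_{\min}(A_m^T\Sigma_{\epsilon,m}^{-1}A_m)\ge w_{\lfloor m/2\rfloor}^2\,m/4 .$$

Hence $B$ has rank $r$ and $\rho(m)/m\to\infty$.

**(iii)** Let $a=\sum_kv_ka_k\ne0$ lie in the Cameron–Martin space. Add $v_k\xi$ to each $\gamma_k$, where $\xi\sim N(0,\Sigma)$. This adds $a\otimes\xi$ to $B$.

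In Result 4 all the $s_i$ are positive, so $\sum_i\min(ns_i^2,1)g_i^2\to\infty$ almost surely. Thus $\Pr(n\,\mathrm{PE}\le t)\to0$ for each $t$. By Fatou's lemma, for almost every $\xi$,

$$\liminf_n\Pr(n\,\mathrm{PE}\le t\mid\xi)=0\quad\text{for all integers }t,$$

so $n\,\mathrm{PE}$ is not tight. The set of parameters at which it is tight is Borel, since each $\Pr(n\,\mathrm{PE}\le t)$ is a Borel function of the parameter.

**(ii)** Add an independent copy of $\epsilon$ to $a_1$, so that $\langle a_1,c_1\rangle\ne0$ almost surely, and add $\xi$ to $\gamma_1$. In finite dimensions the Cameron–Martin space is all of $\mathcal H_Y$, so the argument for (iii) applies given $a_1$. For the second statement, apply that argument to the scalar response $\langle Y,c_1\rangle$. $\square$

### A.7. Proof of Theorem 3

**(i)** Results 1–3 and $\varrho(m_y)\ge c\varrho(n)$ give, uniformly over $\mathcal P(\varrho)$,

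$$\mathrm{PE}(\hat B_{\rm can})=O_P\Big(\tau+\frac{d(\tau/3)}{n\varrho(n)}\Big). \tag{13}$$

The stated $\tau$ is at most $3\psi_n$, tends to zero, and satisfies $d(\tau/3)\le k$.

**(ii)** *Step 1: a family of models.* Let $v_1,\ldots,v_r$ be the standard basis of $\mathbb R^r$, extended periodically to all indices. Put

$$\alpha_l=\varrho(l+r)^{1/2}v_l\quad(l\le r),\qquad\alpha_l=\{\varrho(l+r)-\varrho(l)\}^{1/2}v_l\quad(l>r).$$

Telescoping within each residue class gives

$$\varrho(m)I\le\sum_{l\le m}\alpha_l\alpha_l^T\le\varrho(m+r)I\qquad(m\ge r). \tag{14}$$

For an admissible $\Gamma$, let $Y_l^\circ=\alpha_l^T\Gamma^*X+z_l$, with independent standard normal $z_l$. Let $w_l^2=2^{-l}/\{8\varrho(l+r)\}$, and define

$$\langle Y,c_l\rangle=w_lY_l^\circ\quad(l\le n),\qquad\langle Y,c_l\rangle=w_l\Big(\eta_lY_l^\circ+\sum_{k\le n}\xi_{lk}Y_k^\circ\Big)\quad(l>n).$$

Here $0<\eta_l\le1$, and $\xi_l=(\xi_{lk})_{k\le n}$ lies in the unit ball of $\mathbb R^n$.

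The first $m$ coordinates of $Y$ are an invertible linear transformation of $Y_1^\circ,\ldots,Y_m^\circ$. Hence $\rho(m)\ge\varrho(m)$ by (14). The choice of $w_l$ gives $\operatorname{tr}\Sigma_\epsilon\le1/4$ and $\|A\|_2^2\le1/4$. These models therefore belong to $\mathcal P(\varrho)$, and they still do if $\alpha_1$ is multiplied by a factor in $[1,2]$.

*Step 2: coordinates beyond $n$ can be made uninformative.* Consider finitely many hypotheses for $(\Gamma,\alpha_1)$, and give the $\xi_l$ independent uniform priors on the ball. Let $y_l\in\mathbb R^n$ collect the $n$ observations of $Y_l^\circ$. The matrix $\mathbf Z=(y_1,\ldots,y_n)$ is almost surely invertible. For $l>n$, column $l$ of the data is

$$w_l\mathbf Z(\xi_l+\eta_l\mathbf Z^{-1}y_l).$$

Given $\mathbf X$ and all the $y_l$, the total variation distance between the laws of $\xi_l+\eta_l\mathbf Z^{-1}y_l$ and $\xi_l$ tends to zero with $\eta_l$. By dominated convergence, we can choose $\eta_l>0$ so that its mean is at most $2^{-l}/100$ under each hypothesis.

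The law of the data is then within $1/100$ of the law obtained with all $\eta_l=0$. The latter arises from $(\mathbf X,\mathbf Z)$ by a randomization that does not depend on the hypothesis. Moreover,

$$\mathrm{PE}(\hat B)\ge\|\Sigma^{1/2}\hat B^*c_1-\theta\|^2,\qquad\theta=w_1\Sigma^{1/2}\Gamma\alpha_1,$$

and $\theta$ does not involve the $\xi_l$. At a cost of $1/100$ in probability, it thus suffices to bound the error in estimating $\theta$ from $(\mathbf X,\mathbf Z)$.

*Step 3: the two terms of $\psi_n$.* First take $\gamma_j=e_j/\sqrt{\lambda_j}$ for $j\le r$, and compare $\alpha_1$ with $(1+c/\sqrt n)\alpha_1$. The Kullback–Leibler divergence is $c^2\varrho(r+1)/2$. For small $c$, the two-point bound [21] gives squared error of order at least $1/n$ with probability at least $3/8$.

Next let $k$ be the largest integer with $k/\{n\varrho(n)\}\le\lambda_{r+k}$. Then $k\to\infty$. Since $\lambda_{r+k+1}<(k+1)/\{n\varrho(n)\}$, the minimum in (6) is at most $Ck/\{n\varrho(n)\}$. Put $\delta^2=c/\{n\varrho(n)\}$ with $c\le1$. For $\omega\in\{-1,1\}^k$, replace $\gamma_1$ by

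$$\gamma_\omega=(1-k\delta^2)^{1/2}\frac{e_1}{\sqrt{\lambda_1}}+\delta\sum_{j\le k}\omega_j\frac{e_{r+j}}{\sqrt{\lambda_{r+j}}}.$$

Because $k\delta^2\le\lambda_{r+k}\to0$, this is well defined for large $n$, with $\Gamma^*\Sigma\Gamma=I_r$ and $\|\Gamma\|_2^2\le M$. By (14), the divergence between any two of these hypotheses is at most $2n\varrho(n+r)k\delta^2\le Cck$.

The Varshamov–Gilbert lemma [21, Lemma 2.9] provides $2^{k/8}$ sign vectors at mutual Hamming distance at least $k/8$. Their values of $\theta$ are separated by squared distances of order $k\delta^2$. For small $c$, Fano's inequality gives squared error of this order with probability at least $1/2$. Taking the larger of the two lower bounds proves (ii).

**(iii)** If $d(1/n)=O(\varrho(n))$, take $k=d(1/n)$ in (6). Conversely, $\psi_n\le C/n$ implies $d(C/n)\le C\varrho(n)$. Applying this at $\lceil3Cn\rceil$ and using the doubling condition gives $d(1/(3n))=O(\varrho(n))$. This proves the equivalence, and (13) shows that $\tau=1/n$ attains the rate.

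If $\liminf\varrho(m)/m>0$, the condition holds for every $\Sigma$, because $d(1/n)=o(n)$. Otherwise choose $n_i$ with $\varrho(n_i)\le4^{-i}n_i$. For each $i$, give $\Sigma$ a block of $\lceil2^i\varrho(n_i)\rceil$ eigenvalues equal to $2/n_i$. Its trace is finite, and $d(1/n_i)\ge2^i\varrho(n_i)$. $\square$

### A.8. Proof of Theorem 4

We work on $\operatorname{ran}P$ and on the events of Results 1 and 2. For a candidate $G$, let $O_G$ be an orthonormal basis matrix for the span of its score vectors. The Woodbury identity turns (3) into

$$L_u(G)=\log|O_G^T(I+T)^{-1}O_G|+J(G).$$

Let $D=U(I+T_{11})U^T+VV^T$. For $x=Ux_1+Vx_2$ we can write $x^TTx=|p+q|^2$, where $|p|^2=x_1^TT_{11}x_1$ and $|q|^2\le|x_2|^2/4$. Since $|p|^2/2-|q|^2\le|p+q|^2\le2|p|^2+2|q|^2$,

$$D/2\le I+T\le2D. \tag{15}$$

Let $d_1\ge\cdots\ge d_r$ be the eigenvalues of $I+T_{11}$. By Result 2 and Assumption 2, $d_r\ge1/(16\nu)\ge cn$. From (15), $J\ge0$ and interlacing, every $G$ satisfies

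$$L_u(G)\ge\log|O_G^TD^{-1}O_G|-u\log2\ge-\sum_{i\le\min(u,r)}\log d_i-u\log2. \tag{16}$$

Let $G_0$ be an orthonormal basis for the range of $\Gamma_0=(I-Q)\Gamma$, so that we may take $O_{G_0}=U$. Then

$$J(G_0)=\log|\Gamma_0^*S\Gamma_0|+\log|\Gamma_0^*S^+\Gamma_0|-2\log|\Gamma_0^*\Gamma_0|.$$

The first matrix tends to $I_r$ and the third to $\Gamma^*\Gamma>0$. Write $\Gamma=\Sigma^{1/2}\Gamma'$. Result 1(ii) gives $\|\Sigma^{1/2}(I-Q)S^+\Sigma^{1/2}\|\le3$, so the second matrix is at most $3\Gamma'^*\Gamma'$. Hence $J(G_0)\le C$ w.h.p., and by (15),

$$\min_GL_r(G)\le-\sum_{i\le r}\log d_i+C. \tag{17}$$

Divide (2) by $n$ and subtract its value at $u=r$. By (16) and (17), the difference is at least

$$(u-r)\frac{m_y}n\log n-u\log2-C\quad(u>r),\qquad(r-u)\Big\{\log(cn)-\frac{\log n}{16}\Big\}-C\quad(u<r).$$

Both expressions are positive for large $n$, uniformly in $u$. So BIC selects $r$.

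Let $\hat G$ minimize $L_r$. By (16) and (17), $|O_{\hat G}^TD^{-1}O_{\hat G}|\le C\prod_id_i^{-1}$. The $i$th smallest eigenvalue of this matrix is at least $1/d_i$, so its largest is at most $C/d_r\le C\nu$. Since $D^{-1}\ge VV^T$,

$$\|\Pi-\Pi_0\|^2=\|V^TO_{\hat G}\|^2\le C\nu .$$

This is $O(1/n)$ under Assumption 2, and $o_P(1/n)$ if $\rho(m)/m\to\infty$. Result 3 now gives both conclusions, as in A.4. $\square$

### A.9. Proof of Proposition 1

Let $f_0=\Gamma^*X_0$, which is nonzero almost surely. By (10),

$$\sqrt n\,\langle(\hat B-B)X_0,h\rangle=n^{-1/2}f_0^TF^T\mathbf Eh+o_P(1).$$

Given the predictors, the leading term is centered normal with variance $\sigma_h^2f_0^T(F^TF/n)f_0$, which tends to $\sigma_h^2|f_0|^2$.

By Result 1(ii), $n\|\Sigma^{1/2}\mathbf X^+(\Pi-\Pi_0)\|_2^2=o_P(1)$, so we may replace $\Pi$ by $\Pi_0$ in $n\ell_0$. This gives $f^T(F^TPF/n)^{-1}f$ with $f=\Gamma^*(I-Q)X_0$, which tends in probability to $|f_0|^2$.

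Finally, $\|(I-\Pi)F\|\le\|(I-P)F\|+\|\Pi-\Pi_0\|\|F\|=o_P(\sqrt n)$, and $|\Pi\mathbf Eh|\le|P\mathbf Eh|=o_P(\sqrt n)$. Hence $\hat\sigma_h^2\overset p\to\sigma_h^2$. $\square$

### A.10. Proof of Theorem 5

Expanding each $a_i$ as in (12) gives $B=\sum_l\phi_l\otimes\beta_l$, with independent $\beta_l\sim N(0,\Omega)$. Likewise $\mathbf Y=\sum_ly_l\otimes\phi_l$, where $y_l=\mathbf X\beta_l+N_l$ and the $N_l$ are independent $N(0,I_n)$ vectors.

**Lower bound.** The vector $\phi_1$ is a multiple of $\Sigma_\epsilon c_1$, so it lies in the Cameron–Martin space. Apply Result 4 with $a=\phi_1$ and $\xi=\beta_1$. The variable $\sum_i\min(s_i^2,1/n)g_i^2$ has mean $\chi_n$ and second moment at most $3\chi_n^2$. By the Paley–Zygmund inequality, it exceeds $\chi_n/2$ with probability at least $1/12$.

**Upper bound.** Write $m=m_y$. By the invariance of $T$, we may take $\tilde{\mathbf Y}=(y_1,\ldots,y_m)$. Put

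$$N=(N_1,\ldots,N_m),\qquad\Theta=P\mathbf X(\beta_1,\ldots,\beta_m),\qquad K=P\mathbf X\Omega\mathbf X^*P .$$

Let $k_i$ be the eigenvalues of $K$, and let $\kappa_n=\sum_i\min(k_i,1)$. The $k_i$ are at most the eigenvalues of $n\Omega^{1/2}S\Omega^{1/2}$. On $\mathcal D_n$, Result 1(i) therefore gives

$$\kappa_n\le\tfrac32n\chi_n+\tfrac12\operatorname{tr}\Omega\le Cn\chi_n .$$

Given $\mathbf X$, the mean of $\|(I-P)\mathbf X(\beta_1,\ldots,\beta_m)\|_2^2$ is at most $m\sum_i\|Q\gamma_i\|^2=o_P(n)$. Together with (F2) and $m_x=o(n)$, this shows that the following event $\mathcal A_n$ holds w.h.p.:

$$\mathcal D_n\ \text{holds},\qquad(n/2)I\le W\le2nI,\qquad\|PN\|^2\le n/8,\qquad(m/2)K\le\Theta\Theta^T\le2mK.$$

On $\mathcal A_n$, the definition of $\Pi$ gives $\|(P-\Pi)\tilde{\mathbf Y}\|^2\le2n$. Hence $\|(P-\Pi)\Theta\|^2\le4n$ and $\|(P-\Pi)K(P-\Pi)\|\le C$. Also, if the $i$th eigenvalue of $T$ exceeds $1$, then the $i$th singular value of $\Theta$ exceeds $\sqrt{n/2}-\sqrt{n/8}=\sqrt{n/8}$, which forces $k_i\ge1$. Therefore

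$$\operatorname{tr}\{(P-\Pi)K\}\le C\kappa_n,\qquad\operatorname{rank}\Pi\le\kappa_n. \tag{18}$$

Let $q_l=\Pi y_l-P\mathbf X\beta_l$. On $\mathcal A_n$,

$$\sum_{l\le m}|q_l|^2=\|(P-\Pi)\Theta\|_2^2+\|\Pi N\|_2^2\le Cm\kappa_n .$$

Both $\Pi$ and $\mathcal A_n$ are unchanged by permutations of the first $m$ pairs $(\beta_l,N_l)$. Thus $\mathbb E(|q_l|^21_{\mathcal A_n})\le Cn\chi_n$ for each $l\le m$. For $l>m$, the pair $(\beta_l,N_l)$ is independent of $(\mathbf X,\Pi,\mathcal A_n)$, and (18) gives the same bound.

Put $\delta_l=\Sigma^{1/2}(\mathbf X^+q_l-Q\beta_l)$, so that $(\hat B_{\rm can}-B)\Sigma^{1/2}=\sum_l\phi_l\otimes\delta_l$. By Result 1, $\|\delta_l\|^2\le6(|q_l|^2+\|\beta_l\|^2)/n$ on $\mathcal A_n$.

Changing the sign of one pair $(\beta_l,N_l)$ changes the sign of $\delta_l$ and preserves $\Pi$, $\mathcal A_n$ and all other $\delta_{l'}$. The cross terms therefore have mean zero, and

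$$\mathbb E\{\mathrm{PE}(\hat B_{\rm can})1_{\mathcal A_n}\}=\sum_l\|\phi_l\|^2\,\mathbb E(\|\delta_l\|^21_{\mathcal A_n})\le C\chi_n\operatorname{tr}\Sigma_\epsilon.\qquad\square$$

### A.11. Proof of Proposition 2

Result 1 holds by the sub-Gaussian case of (F1), and (7) holds by the law of large numbers.

In Result 2, the matrix $N$ now has independent isotropic sub-Gaussian rows. By [22, Theorem 4.6.1], its singular values lie within $CK_0^2\sqrt{m_y}$ of $\sqrt n$ w.h.p. For fixed unit vectors $x$ and $y$, the variable $x^TNy$ has sub-Gaussian norm at most $CK_0$. A union bound over $1/4$-nets, given $\mathbf X$, yields $\|P'N\|\le CK_0\sqrt{m_y+m_x+r}$ w.h.p. Since $W\ge N^TN-N^TP'N$, (8) holds when $c_0$ is small.

The proof of Result 2 is then unchanged up to (9). There we use $\|ZW^{-1/2}R\|\le1/2$ in place of independence, and obtain $\|\Pi-\Pi_0\|^2=O_P(\nu)=o_P(1/n)$. Given Result 1, both Result 3 and the central limit theorem in A.4 need only second moments. Finally, the profile depends on the error only through $\Sigma_\epsilon$, so Theorem 2(i) gives the last statement. $\square$
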